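# Spectral-Corrected Markowitz Estimation for an Arbitrary Covariance Matrix: Limits and Worst-Case Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral-corrected estimator of Bai, Li and Wong (2013) keeps the sample eigenvectors and replaces the sample eigenvalues by estimates of the population eigenvalues. Their limit theorem needs a bounded spectrum with finitely many separated values. We find the limiting return and risk for every sequence of positive definite covariance matrices, using either the true eigenvalues or eigenvalues fitted by a quantile criterion. We assume i.i.d. innovations with a finite fourth moment, and that the ratio $y=p/n$ of dimension to sample size has a limit in $(0,1)$.

We then bound the error over all spectra. Asymptotically, the estimator multiplies quadratic forms of the precision matrix by a factor between $1-\sqrt y$ and $1+\log\frac1{1-\sqrt y}$, whereas the plug-in factor is $1/(1-y)$. The lower bound is best possible, and the upper bound is within $\log2$ of best possible. The worst-case ratio of realized to target risk has exact order $(1-y)^{-1}$, against $(1-y)^{-2}$ for the plug-in rule. These results also correct the earlier risk formula and disprove the conjectured consistency of the spectral-corrected return.

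**Keywords:** mean-variance optimization, spectral correction, large random matrix, eigenvector overlap.

**JEL Classification:** G11; C13.

## 1 Introduction

Our aim is to determine how much spectral correction can achieve in high-dimensional mean-variance optimization when nothing is known about the population spectrum. We start with the earlier work.

The plug-in rule inserts the sample mean and covariance into the solution of Markowitz (1952). It inflates quadratic forms of the precision matrix by $\gamma=1/(1-y)$, and so over-predicts the optimal return (Bai, Liu and Wong, 2009). Bai, Li and Wong (2013), henceforth BLW, proposed to combine the sample eigenvectors with estimated population eigenvalues. Bai, Li, McAleer and Wong (2016) is a later version; our references are to the 2013 text.

The main result of BLW, Theorems 4.3 and 4.4, gives the limit of bilinear forms in the inverse of this estimator. It requires finitely many bounded population eigenvalues, each with multiplicity proportional to $p$ and its own separate cluster of sample eigenvalues. From simulations, BLW assert that the resulting inflation factor lies between $1$ and $\gamma$. They also conjecture that the corrected return is proportionally consistent. Li and Huang (2023) treat a regularized version with finitely many separated spikes. The nonlinear shrinkage of Ledoit and Wolf (2017) is a different correction, which we do not study.

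The underlying eigenvector theory is due to Bai, Miao and Pan (2007), Mestre (2008), Ledoit and Péché (2011), and Rubio and Mestre (2011). The work closest to our limit theorem is Green and Romanov (2024) on principal component regression. They use one- and two-resolvent limits to handle a cut inside the sample spectrum, assuming a compactly supported limiting spectrum, finitely many fixed outliers and regular edges. Cheng (2026) gives dimension-free laws for spectral filters, and Stark, Köstenberger and Dörnemann (2026) study the signed spectral measures behind eigenvector overlaps.

We add two results.

First, we remove every spectral assumption from the BLW theorem (Theorem 4.1). Clusters may merge, outliers may be numerous or critical, the condition number may grow at any rate, and no limiting spectrum is needed. The difficulty is that the correction assigns eigenvalues by rank. It is therefore a discontinuous, data-dependent filter that may act on arbitrarily many scales.

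Second, we bound the limit over all spectra (Theorem 4.3). The key is Theorem 4.2: certain overlap formulas that are exact for separated clusters remain upper bounds when the clusters merge. It follows that spectral correction reduces the worst inflation from $\gamma$ to $\log\gamma+O(1)$. We know of no earlier bounds of this kind, even for separated spectra.

Sections 2 and 3 contain the portfolio problem and the random matrix background. Section 4 states the results, Section 5 examines their sharpness, and Section 6 concludes. The Appendix proves the results of Section 4.

## 2 Markowitz's Mean-Variance Principle

Following BLW, we reserve the word *Proposition* for known results. Let $p$ assets have mean $\mu$ and positive definite covariance $\Sigma$. Given $\sigma_0>0$, the optimal return is
$$R=\max\{\mathbf c^T\mu:\ \mathbf c^T\mathbf 1\le1,\ \mathbf c^T\Sigma\mathbf c\le\sigma_0^2\}.$$
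Lagrange duality combines the two usual cases of the solution.

**Proposition 2.1.** *Put $m_\eta=\Sigma^{-1/2}(\mu-\eta\mathbf 1)$. Then $R=\min_{\eta\ge0}\{\eta+\sigma_0\|m_\eta\|\}$. If $m_\eta\ne0$ at the minimizer, the optimal allocation is $\sigma_0\Sigma^{-1/2}m_\eta/\|m_\eta\|$.*

All our limit statements use the following model.

**Assumption A.** We observe $\mathbf x_k=\mu+\Sigma^{1/2}\mathbf y_k$, $k=1,\dots,n$. The entries of the $\mathbf y_k$ come from an infinite array of real i.i.d. variables with mean $0$, variance $1$ and finite fourth moment. The parameters $\mu$, $\Sigma>0$ and $\sigma_0$ are nonrandom and may depend on $n$ in any way. Finally, $y=p/n\to y_0\in(0,1)$.

Write
$$W_0=\frac1n\sum_k\mathbf y_k\mathbf y_k^T,\qquad W=W_0-\bar{\mathbf y}\bar{\mathbf y}^T,\qquad S=\Sigma^{1/2}W\Sigma^{1/2}.$$
Thus $S$ is the sample covariance. Let $\Sigma=\sum\lambda_je_je_j^T$ and $S=\sum\ell_iv_iv_i^T$, with eigenvalues in nonincreasing order.

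## 3 Large Dimensional Random Matrix Theory

For $0<y<1$ and a probability law $H$ on $[0,\infty]$, define
$$z(w)=w\Big(1+y\int\frac a{w-a}\,H(da)\Big),\qquad I(w)=y\int\frac{a^2}{|w-a|^2}\,H(da).$$
The integrands are extended by continuity to $a=\infty$. Mass at $\infty$ only rescales $z$ and $y$, so the classical theory covers it.

**Proposition 3.1** (Silverstein, 1995; Silverstein and Choi, 1995). *There is a law $F$ on $[0,\infty]$, with the same atoms as $H$ at $0$ and $\infty$, with the following properties. Let $\underline m$ be the Stieltjes transform of $(1-y)\delta_0+yF$, and put $\kappa=-1/\underline m$.*

a. *For $\zeta\in\mathbb C^+$, $\kappa(\zeta)$ is the unique solution in $\mathbb C^+$ of $z(\kappa)=\zeta$.*

b. *The function $\kappa$ extends continuously to $(0,\infty)$, where $F$ has density $\operatorname{Im}\kappa/(\pi y|\kappa|^2)$.*

c. *A point $x>0$ is outside the support of $F$ exactly when $x=z(t)$ for some real $t$ outside the support of $H$ with $I(t)<1$. In that case $\kappa(x)=t$.*

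Since $\operatorname{Im}z(w)=(1-I(w))\operatorname{Im}w$, we have $I(\kappa)\le1$. Cauchy–Schwarz then gives
$$|\zeta/\kappa(\zeta)-1|\le\sqrt y.\tag{3.1}$$
These two bounds and the equation $z(\kappa)=\zeta$ persist for real $\zeta>0$, by Fatou's lemma and uniform integrability.

Put $h_s(x)=x/(x+s)$ and $\omega(s)=-s/\kappa(-s)\in[1-y,1]$ for $s>0$. Then
$$1-\omega(s)=y\int\frac{\omega(s)a}{\omega(s)a+s}\,H(da)=y\int h_s\,dF.\tag{3.2}$$
Hence $F$ is weakly continuous in $(H,y)$, and $(F,y)$ determines $H$.

**Proposition 3.2** (Bai and Yin, 1993; Silverstein, 1995; Bai and Silverstein, 1998, 1999). *Under Assumption A, each of the following holds almost surely.*

a. *The extreme eigenvalues of $W_0$ tend to $(1\pm\sqrt{y_0})^2$.*

b. *If $\|\Sigma\|$ is bounded and the spectral law of $\Sigma$ tends to $H$, the spectral law of $S_0=\Sigma^{1/2}W_0\Sigma^{1/2}$ tends to the law $F$ formed from $(H,y_0)$.*

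c. *Suppose in addition that a fixed neighborhood of $t>0$ contains no $\lambda_j$ and that $I(t)<1$. Then, for large $n$, $S_0$ has no eigenvalue in a fixed neighborhood of $z(t)$, and exactly $\#\{\lambda_j>t\}$ eigenvalues above it.*

Unless a limit law is specified, $H$ will be the spectral law of $\Sigma$ itself and $y=p/n$. Then $\kappa(0)=0$ and $\kappa'(0)=\gamma$, and we set $h_0=1$, $\omega(0)=1-y$. For an eigenvalue $t$ of $\Sigma$, define
$$P_t(dx)=\frac{\operatorname{Im}\kappa(x)}{\pi|t-\kappa(x)|^2}\,dx,\qquad \rho_t(dx)=\frac tx\,P_t(dx),\qquad \nu_t(dx)=\frac{t^2}{x^2}\,P_t(dx).$$
Because $I(\kappa)\le1$ forces $|t-\kappa|\ge t/\sqrt n$, these densities are bounded, and $P_t$ is the probability law with Stieltjes transform $1/(t-\kappa)$. Expanding this transform at $0$ shows that $\rho_t$ has mass $1$ and $\nu_t$ has mass $\gamma$. The law $\rho_t$ is the Ledoit–Péché overlap law. It describes how a population eigenvector is spread over the sample spectrum.

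## 4 Spectral-Corrected Estimation

### 4.1 Estimation of the population eigenvalues

For a positive nonincreasing vector $\Lambda'\in\mathbb R^p$, let $F_{\Lambda'}$ be the corresponding law $F$. Define its quantiles $\xi_i(\Lambda')$ by $pF_{\Lambda'}(\xi_i,\infty)=i-\frac12$.

**Definition 4.1.** A random positive nonincreasing vector $\hat\Lambda=(\hat\lambda_i)$ is *admissible* if
$$\max_{i\le p}\big|\log\big(\xi_i(\hat\Lambda)/\ell_i\big)\big|\to0\quad\text{a.s.}\tag{4.1}$$
The *spectral-corrected covariance* is $\hat\Sigma_s=\sum\hat\lambda_iv_iv_i^T$.

Criterion (4.1) is a uniform, logarithmic version of the quantile fit of Ledoit and Wolf (2015); see also El Karoui (2008). Inserting $(\bar{\mathbf x},\hat\Sigma_s)$ in Proposition 2.1 gives the spectral-corrected return $\hat R_s$ and allocation $\hat{\mathbf c}_s$.

### 4.2 The limiting behavior of the spectral-corrected covariance

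Match the two spectra by rank: put $q(x)=\lambda_i$ when $i-1<pF(x,\infty)<i$. For an eigenvalue $t$, take $f=t/q$ and define
$$\psi(t)=\int f\,d\rho_t,\qquad
\chi(t)=\psi(t)^2+\frac1\pi\int\Big(\int\frac{f(x)-f(x')}{x-x'}\,\rho_t(dx')\Big)^2\operatorname{Im}\kappa(x)\,dx.\tag{4.2}$$

For a random matrix $X$ and a nonrandom matrix $A$, write $X\approx A$ if
$$(a+\alpha\bar{\mathbf y})^TX(b+\beta\bar{\mathbf y})-a^TAb-\alpha\beta\,n^{-1}\operatorname{tr}A\to0\quad\text{a.s.}$$
for all nonrandom sequences of vectors $a,b$ of bounded norm and bounded scalars $\alpha,\beta$.

**Theorem 4.1.** *Let Assumption A hold.*

a. *The true spectrum is admissible. Consequently, so is any estimator that minimizes the left side of (4.1) to within $1/n$.*

b. *For every admissible $\hat\Lambda$, the matrix $M=\Sigma^{1/2}\hat\Sigma_s^{-1}\Sigma^{1/2}$ satisfies*
$$M\approx\psi(\Sigma),\qquad M^2\approx\chi(\Sigma).$$

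A perfect estimator would have $\psi=\chi=1$. For the plug-in estimator the corresponding values are $\gamma$ and $\gamma^3$ (Lemma A.1 with $s_1=s_2=0$).

### 4.3 Bounds that hold for every spectrum

For each distinct eigenvalue $\lambda_j$, let $u_j$ be the zero of $z$ immediately below it. Put $E=\bigcup_j(u_j,\lambda_j)$. Since $z(w)=w\prod(w-u_j)/(w-\lambda_j)$, with the product over distinct eigenvalues, and $z'(0)=1-y$,
$$z(w)=w\exp\int_E\frac{ds}{w-s},\qquad\int_E\frac{ds}s=\log\gamma.\tag{4.3}$$

**Theorem 4.2.** *Let $p<n$ and $\Sigma>0$. Suppose $\lambda_k>\lambda_{k+1}$ and $pF(x,\infty)=k$, and let $t$ be an eigenvalue of $\Sigma$.*

a. *If $t\le\lambda_{k+1}$, then*
$$P_t(x,\infty)\le\frac1n\sum_{j\le k}\frac{\lambda_j^2}{(\lambda_j-t)^2}.$$

b. *If $t\ge\lambda_k$, then*
$$P_t(0,x)\le\frac1n\sum_{j>k}\frac{\lambda_j^2}{(\lambda_j-t)^2},\qquad
\rho_t(0,x)\le\int_{E\cap(0,\lambda_{k+1})}\frac{t\,ds}{(t-s)^2}.$$

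*Equality holds throughout if $x$ lies in a gap of $F$. If every distinct eigenvalue has its own cluster, then*
$$\psi(t)=1+\sum_{\text{distinct }\lambda_j\ne t}\frac{t(\lambda_j-u_j)}{\lambda_j(t-u_j)}.\tag{4.4}$$

Formula (4.4) is the BLW limit. The inequalities let us control $\psi$ when that formula is unavailable.

**Theorem 4.3.** *For all $p<n$, all $\Sigma>0$ and every eigenvalue $t$ of $\Sigma$,*
$$1-\sqrt y\ \le\ \psi(t)\ \le\ U(y):=1+\min\Big\{\sqrt{\frac y{1-y}},\ \log\frac1{1-\sqrt y}\Big\},$$
$$\psi(t)^2\ \le\ \chi(t)\ \le\ \min\big\{(1-\sqrt y)^{-2},\ 156\,\gamma\,\psi(t)\big\}.$$
*Moreover, $\chi(t)=\psi(t)^2$ only if $\Sigma$ is a multiple of the identity.*

### 4.4 The limiting behavior of the return and the risk

For $g=\psi,\chi$, put $A_g(\eta)=m_\eta^Tg(\Sigma)m_\eta+n^{-1}\operatorname{tr}g(\Sigma)$. The trace accounts for the error in the sample mean. Let $\bar R$ be the minimum of $\eta+\sigma_0A_\psi(\eta)^{1/2}$ over $\eta\ge0$, and let $\bar\eta$ be the minimizer.

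**Theorem 4.4.** *Under Assumption A, for every admissible $\hat\Lambda$, almost surely*
$$\frac{\hat R_s}{\bar R}\to1,\qquad
\frac{\hat{\mathbf c}_s^T\Sigma\hat{\mathbf c}_s}{\sigma_0^2}-\frac{A_\chi(\bar\eta)}{A_\psi(\bar\eta)}\to0,\qquad
\limsup\frac{\hat{\mathbf c}_s^T\Sigma\hat{\mathbf c}_s}{\sigma_0^2}\le\frac{156}{1-y_0}.$$
*If also $\inf_{\eta\ge0}\|m_\eta\|\to\infty$, all limit points of $(\hat R_s/R)^2$ lie in $[1-\sqrt{y_0},\,U(y_0)]$.*

The last condition makes the error in the mean negligible. It holds in the BLW scaling, where $\|\Sigma\|$ is bounded and $\|\mu\|$ has order $\sqrt p$, if the angle between $\mu$ and $\mathbf 1$ stays away from zero.

## 5 Worst-Case Study

We now construct spectra that reach or approach these bounds. In this section $y$ and $\gamma$ denote their limiting values.

**Theorem 5.1.** *For every $y\in(0,1)$, each of the following occurs for some sequence of covariance matrices and eigenvalues $t$:*

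a. $\psi(t)\to1-\sqrt y$;

b. $\psi(t)\to1+\sqrt{y_1}+\log\frac{1-y_1}{1-y}$, *for any chosen* $y_1\in(0,y]$;

c. $\psi(t)\to1-y$ *and* $\chi(t)\to(1-y)^2+y$, *so that* $\chi(t)/\psi(t)\to\gamma-y$.

*Proof.* Take one eigenvalue $t<1-\sqrt y$ and let the others equal $1$. For large $n$, $I<1$ at a point between $t$ and $1-\sqrt y$, so the clusters separate. By (4.4),
$$\psi(t)\to1+\frac{ty}{t-1+y}.$$
Letting $t\uparrow1-\sqrt y$ along a diagonal sequence proves (a).

In the same model with the true eigenvalues, $\hat\Sigma_s^{-1}=I_p+(1/t-1)v_pv_p^T$. Direct calculation gives
$$e_p^TM^2e_p=m^2+(m-t)(1-m)/t,\qquad m=e_p^TMe_p.$$
Taking $t=(1-y)/2$ and applying Theorem 4.1 proves (c).

For (b), take one eigenvalue $t>1+\sqrt{y_1}$ and about $ny_1$ eigenvalues equal to $1$. Divide the rest equally among $\epsilon,\epsilon^2,\dots,\epsilon^L$. For small $\epsilon$ and large $n$, $I<1$ at a point of $(1+\sqrt{y_1},t)$ and at each $\epsilon^{j+1/2}$, so (4.4) applies. Let $Y_j=y_1+j(y-y_1)/L$. The zero of $z$ below $\epsilon^j$ is asymptotic to $\epsilon^j(1-Y_j)/(1-Y_{j-1})$. As $n\to\infty$ and then $\epsilon\to0$, we obtain
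$$\psi(t)\to1+\frac{ty_1}{t-1+y_1}+\sum_{j=1}^L\frac{Y_j-Y_{j-1}}{1-Y_{j-1}}.$$
Now let $L\to\infty$ and $t\downarrow1+\sqrt{y_1}$. ∎

The lower bound $1-\sqrt y$ is therefore exact. By (b), the supremum of $\psi$ is at least $1+\max\{\sqrt y,\log\gamma\}$. So $U(y)$ exceeds it by at most $\log2$, and by $O(y^{3/2})$ as $y\to0$.

These examples carry over to portfolios. Choose the eigenvector of $t$ orthogonal to $\mathbf 1$, and let $\mu$ be a multiple of it with $\|m_0\|\to\infty$. Then $\bar\eta=0$, the ratio $(\hat R_s/R)^2$ is $\psi(t)+o(1)$, and the risk ratio is $\chi(t)/\psi(t)+o(1)$. By (c), the order $\gamma$ of the risk bound cannot be improved.

There are four consequences for the claims of BLW.

1. **Consistency.** Fix a spectral law $H$ with finitely many atoms, at least two. Since $\rho_t$ is equivalent to $F$, we have $\psi(\lambda_p)<1<\psi(\lambda_1)$. The conjectured proportional consistency thus fails for suitable means, as does the lower inequality in their (4.14).

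2. **Comparison with plug-in inflation.** For quadratic forms, the upper inequality in their (4.14) reads $\psi<\gamma$. By Theorem 4.3 it holds for every spectrum when $y>1/2$. It fails for some spectrum whenever $y\le0.45$: take $y_1=\min(y,0.16)$ in (b). The failure persists if $t$ is given a small positive weight, so it occurs under their hypotheses.

3. **Risk.** Their Theorem 4.8 has $\psi^2$ where Theorem 4.1 has $\chi$, and so omits a positive term. Their simulations show the discrepancy. Table 4, Panel B reports $2.8691$ at $p=300$, against a claimed limit of $2.0473$.

4. **Dominance.** In example (c), the portfolio retains a fraction $\psi^2/\chi\to(1-y)^2/(1-y+y^2)$ of the optimal squared Sharpe ratio. This is less than the plug-in fraction $1-y$.

## 6 Conclusions

Under Assumption A, the return and risk of the spectral-corrected portfolio have explicit deterministic equivalents for every covariance matrix. In the worst case, the correction replaces the inflation factor $\gamma$ by $\log\gamma+O(1)$, and the risk ratio $\gamma^2$ by a quantity of order $\gamma$. It is neither consistent in general nor always better than the plug-in rule.

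We have not found the exact supremum of $\psi$ for fixed $y$, and the constant $156$ is not optimized. Convergence rates, efficient computation of the fit (4.1), and the case $p\ge n$ are not treated.

## Appendix: Proofs

We use the following *replication* device. For fixed $(\Sigma,n)$, take $nN$ Gaussian observations with covariance $\Sigma\otimes I_N$ and let $N\to\infty$. This leaves $y$, $H$ and all the deterministic functions unchanged. The matrix $W$ is then Wishart, and its extreme eigenvalues tend to $(1\pm\sqrt y)^2$. Below, $C$ denotes a constant depending only on $y_0$.

### A.1 Resolvents

The first lemma is a standard leave-one-out calculation. We give it to show that no bound on $\Sigma$ is needed.

**Lemma A.1.** *Let $s_1,s_2\ge0$ be nonrandom sequences. Put $D_i=s_i\Sigma^{-1}$, $\omega_i=\omega(s_i)$ and $T_i=(\omega_i+D_i)^{-1}$. Then*
$$(W+D_1)^{-1}\approx T_1,\qquad (W+D_1)^{-1}(W+D_2)^{-1}\approx\frac{T_1T_2}{1-\omega_1\omega_2n^{-1}\operatorname{tr}T_1T_2}.$$
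*Almost surely, $\bar{\mathbf y}^T(W_0+D_1)^{-1}\bar{\mathbf y}-(1-\omega_1)\to0$, and $\|W\|,\|W^{-1}\|\le C$ for large $n$.*

*Proof.* Put $G_i=(W_0+D_i)^{-1}$, and consider the bilinear forms of $G_1$ and $G_1G_2$ in $a,b,\bar{\mathbf y}$. By Proposition 3.2(a), truncating the entries at a large constant and restandardizing changes $n^{-1/2}(\mathbf y_1,\dots,\mathbf y_n)$ by an arbitrarily small operator norm. By (3.2), $\omega_i$ solves
$$\omega+n^{-1}\operatorname{tr}\,\omega(\omega+D_i)^{-1}=1,\tag{A.1}$$
whose left side has derivative at least $1$. Adding $\epsilon I_p$ to $D_i$ therefore changes $G_i,\omega_i,T_i$ by $O(\epsilon)$. So we may assume bounded entries and $D_i\ge\epsilon I_p$.

Let a prime denote deletion of $\mathbf y=\mathbf y_1$, and put $\delta_i=(1+\mathbf y^TG_i'\mathbf y/n)^{-1}$. Then
$$G_i=G_i'-\delta_iG_i'\mathbf y\mathbf y^TG_i'/n,\qquad G_i\mathbf y=\delta_iG_i'\mathbf y.\tag{A.2}$$
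Deleting one observation thus changes each form, and each normalized trace, by $O(1/n)$ in $L^4$. Burkholder's inequality gives fourth central moments $O(n^{-2})$, so it suffices to compute means.

Set $\tilde\omega_i=(1+n^{-1}\mathbb E\operatorname{tr}G_i)^{-1}$ and $\tau=n^{-1}\mathbb E\operatorname{tr}G_1G_2$. Concentration of quadratic forms gives $\delta_i-\tilde\omega_i\to0$ and $\mathbf y^TG_1'G_2'\mathbf y/n-\tau\to0$ in $L^4$. By exchangeability and (A.2), in operator norm,
$$\mathbb EW_0G_i=\tilde\omega_i\mathbb EG_i+o(1),\qquad
\mathbb EW_0G_1G_2=\tilde\omega_1\mathbb EG_1G_2-\tilde\omega_1\tilde\omega_2\tau\,\mathbb EG_2+o(1).$$
The first relation gives $\mathbb EG_i=(\tilde\omega_i+D_i)^{-1}+o(1)$. Taking traces and using (A.1) gives $\tilde\omega_i-\omega_i\to0$. The second then gives
$$\mathbb EG_1G_2=(1+\omega_1\omega_2\tau)T_1T_2+o(1).$$
Taking traces determines $\tau$ and yields the stated equivalent, because $\omega_1\omega_2n^{-1}\operatorname{tr}T_1T_2\le y$.

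In a form containing $\bar{\mathbf y}$, exchangeability lets us replace one copy by $\mathbf y$. After (A.2), the terms linear in $\mathbf y$ have mean $o(1)$. Hence the mixed forms tend to zero, while
$$\mathbb E\bar{\mathbf y}^TG_1\bar{\mathbf y}=1-\omega_1+o(1),\qquad \mathbb E\bar{\mathbf y}^TG_1G_2\bar{\mathbf y}=\omega_1\omega_2\tau+o(1).$$
The Sherman–Morrison formula now gives, in norm,
$$(W+D_i)^{-1}a=G_ia+o(1),\qquad (W+D_i)^{-1}\bar{\mathbf y}=G_i\bar{\mathbf y}/\omega_i+o(1).$$
Since $(1-\omega_i)/\omega_i=n^{-1}\operatorname{tr}T_i$, both equivalents follow. Finally, $W_0\ge W\ge(1-\bar{\mathbf y}^TW_0^{-1}\bar{\mathbf y})W_0$, and the scalar factor tends to $1-y_0$. ∎

Put $\phi_i=\ell_i^{-1/2}\Sigma^{1/2}v_i$, so that $\sum\phi_i\phi_i^T=W^{-1}$ and $M=\sum(\ell_i/\hat\lambda_i)\phi_i\phi_i^T$. For a function $h$, put $M(h)=\sum h(\ell_i)\phi_i\phi_i^T$. Define $\psi_h,\chi_h$ by (4.2) with $f(x)=th(x)/x$. In particular, $\psi_h(t)=\int h\,d\nu_t$.

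We have $M(h_s)=(W+s\Sigma^{-1})^{-1}$ and $\psi_{h_s}(t)=(\omega(s)+s/t)^{-1}$. For $h_s$, the inner integral in (4.2) equals $-\psi_{h_s}(t)/(x+s)$. The Cauchy representation of $\kappa(\zeta)-\zeta$ and the definition of $z$ give
$$1+\frac1\pi\int\frac{\operatorname{Im}\kappa(x)\,dx}{(x+s_1)(x+s_2)}=\frac{\kappa(-s_1)-\kappa(-s_2)}{s_2-s_1}=\frac1{1-\omega_1\omega_2n^{-1}\operatorname{tr}T_1T_2}.$$
Lemma A.1 therefore says that
$$M(h)\approx\psi_h(\Sigma),\qquad M(h)^2\approx\chi_h(\Sigma)\tag{A.3}$$
whenever $h$ is a fixed finite combination of functions $h_s$, with each $s$ a nonrandom sequence.

We also need two stability bounds. For numbers $d_i$, a vector $u$, and bounded piecewise smooth $h$,
$$\Big\|\sum d_i\phi_i\phi_i^Tu\Big\|^2\le\|W^{-1}\|\sum d_i^2(\phi_i^Tu)^2,\qquad
\chi_h(t)\le\frac1{(1-\sqrt y)^2}\int h^2d\nu_t.\tag{A.4}$$
The first is immediate. The span of the $h_s$, $s\ge0$, is dense in $C[0,\infty]$, so replication and (A.3) give the second on that span. It extends by bounded a.e. approximation. Indeed, the inner integral in (4.2) is $f\,\mathcal H\rho_t-\mathcal H(f\rho_t)$, where $\mathcal H$ is convolution with p.v. $1/x$. This operator is bounded on $L^2$, and for fixed $(\Sigma,n)$ all the densities are bounded and have compact support in $(0,\infty)$.

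### A.2 Matching by rank

A *matched pair of rank $i$* is either a sample pair $(\ell_i,\lambda_i)$, or a deterministic pair $(x,\lambda_i)$ with $i-1<pF(x,\infty)<i$.

**Lemma A.2.** *On an event of probability one, the following holds. Take any subsequence and any scalar rescalings of $\Sigma$ along which its spectral law converges on $[0,\infty]$ to a law $H$. Form $z,I,F$ from $(H,y_0)$. Then the rescaled sample spectral law tends to $F$. Every subsequential limit $(x,\lambda)\in(0,\infty)^2$ of rescaled matched pairs, of ranks $i=i_n$, satisfies:*

a. *$H(\lambda,\infty]\le F(x,\infty]=\lim i/p\le H[\lambda,\infty]$;*

b. *if $t>0$ and $I(t)<1$, then $\lambda<t$ implies $x<z(t)$, and $\lambda>t$ implies $x>z(t)$.*

*For deterministic pairs these conclusions hold for every sequence of spectra.*

*Proof.* Let $N_\Sigma(x)$ count the eigenvalues of $\Sigma^{1/2}W\Sigma^{1/2}$ above $x$. We use three facts.

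(i) If $\Sigma,\Sigma'$ are diagonal in the basis $(e_j)$ and $\Sigma_{jj}\le\Sigma'_{jj}$ for all but $m$ indices, then $N_\Sigma\le N_{\Sigma'}+m$. This is the min-max principle.

(ii) Matched pairs have ratio in $[1/C,C]$. Clipping the $\lambda_j$ to $[1/K,K]$ changes $x/(1+x)$, at a given rank, by at most $C/K$. To see this, apply Weyl's inequality to $W^{1/2}\Sigma W^{1/2}$ and to its inverse.

(iii) Let $Q$ be a positive step function on $(0,1]$ with rational values and breakpoints, and put $\Sigma^Q=\sum Q(j/p)e_je_j^T$. Almost surely, for all such $Q$, the sample spectral law tends to $F_Q$. Also, $N_{\Sigma^Q}(z_Q(s))=\#\{j:Q(j/p)>s\}$ eventually, for every rational $s>0$ with $I_Q(s)<1$.

For uncentered data, (iii) is Proposition 3.2. Centering subtracts $bb^T$ from $S_0$, where $b=(\Sigma^Q)^{1/2}\bar{\mathbf y}$. By Lemma A.1, $1-b^T(S_0-\zeta)^{-1}b\to\zeta/\kappa_Q(\zeta)$ for negative rational $\zeta$. Vitali's theorem extends this to $\zeta=z_Q(s)$, where the limit is positive. Thus $S_0-\theta bb^T-\zeta$ is invertible for $0\le\theta\le1$, and the count is unchanged.

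By replication and Proposition 3.1, the same three facts hold for the deterministic count $pF(x,\infty)$. The rest of the argument applies to either count.

The monotone profiles $r\mapsto\lambda_{\lceil rp\rceil}$ converge at the continuity points of their limit. After clipping, they are eventually enclosed between step functions whose laws are arbitrarily close to the clipped $H$. Facts (i)–(iii) and (3.2) give convergence to $F$. Part (a) follows because $F$ has no atom in $(0,\infty)$.

For (b), note that $H\{t\}=0$. Let $\lambda<t$ and choose a rational $t'\in(\lambda,t)$. Form $H'$ by moving the mass of $(t',t)$ to $t'$. Then $z_{H'}(t)\le z(t)$ and $I_{H'}(t)\le I(t)<1$. Both functions are left-continuous at $t$, and $z_{H'}'=1-I_{H'}$ on $(t',t)$. So there is a rational $s\in(t',t)$ with
$$I_{H'}(s)<1,\qquad z_{H'}(s)<z(t).$$

Take a rational $r$ just below $H(t,\infty]$, or $r=0$ if that mass vanishes. For large $n$, $k=\lfloor rp\rfloor<i$. Choose a step function $Q$ as follows. On $(0,r]$ it approximates the clipped profile from above and is at least $t$. On $(r,1]$ it approximates from above the minimum of that profile and $t'$, and is at most $t'$. Its law can be made arbitrarily close to $H'$, so that $I_Q(s)<1$ and $z_Q(s)$ is close to $z_{H'}(s)$.

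The value $Q(j/p)$ dominates the clipped $\lambda_j$ unless $k<j<i$. By (i) and (iii), the clipped count above $z_Q(s)$ is at most $k+(i-1-k)=i-1$. Refining $Q$ and letting $K\to\infty$ gives $x\le z_{H'}(s)<z(t)$.

If $\lambda>t$, move the mass of $(t,t')$ up to a rational $t'\in(t,\lambda)$. Choose $s\in(t,t')$ with $I_{H'}(s)<1$ and $z_{H'}(s)>z(t)$. Take $r$ just above $H(t,\infty]$, or $r=1$, so that $k\ge i$. Approximate the profile from below, after raising it to at least $t'$ on $(0,r]$. The exceptional indices now lie in $i<j\le k$, and the count is at least $k-(k-i)=i$. Hence $x>z(t)$. ∎

### A.3 Proof of Theorem 4.1

**Part (a).** Suppose $\ell_i/\xi_i$ stays away from $1$ along some $i=i_n$. Rescale so that $\lambda_i=1$, and pass to a subsequence on which the spectral law converges and $(\ell_i,\xi_i)\to(x,x')$ with $x\ne x'$. By Lemma A.2(a), the interval between these points is a gap of $F$. By Proposition 3.1(c), it contains a point $z(t)$ with $I(t)<1$ and $t\ne1$. Lemma A.2(b) puts $x$ and $x'$ on the same side of $z(t)$, a contradiction.

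**Part (b).** By polarization, it suffices to treat quadratic forms in $u=a+\alpha\bar{\mathbf y}$. Put
$$w_j=(a^Te_j)^2+\alpha^2/n,\qquad \nu^{(n)}=\sum_jw_j\nu_{\lambda_j}.$$

*Step 1: estimated pairs.* The conclusions of Lemma A.2 also hold for the pairs $(\ell_i,\hat\lambda_i)$. By (4.1), these have the same limits as the deterministic pairs $(\xi_i(\hat\Lambda),\hat\lambda_i)$. Also by (4.1), every limit law of the rescaled $\hat\Lambda$ produces the same $F$ as $H$ does. It therefore equals $H$, by (3.2).

*Step 2: one scale.* In the setting of Lemma A.2, call $x\in(0,\infty)$ *determined* if at most one $\lambda$ is compatible with its conclusions. If $\kappa(x)=t$ is real and $I(t)<1$, then (b) forces $\lambda=t$. Among the points with $\operatorname{Im}\kappa(x)>0$, all but countably many are determined by (a). This is because $F(x,\infty]$ is injective on that set, while the tail function of $H$ has only countably many flat pieces.

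We claim that any weak limit $\nu$ of the rescaled $\nu^{(n)}$ gives no mass to undetermined points. Let $A$ be a limit on $[0,\infty]$ of the rescaled measures $\sum w_j\delta_{\lambda_j}$. Then
$$\int h_s\,d\nu=\int(\omega(s)+s/t)^{-1}A(dt).$$
Hence $\nu=\int\nu_t\,A(dt)$ on $(0,\infty)$. Here $\nu_0$ vanishes on $(0,\infty)$, and for $0<t\le\infty$ the measure $\nu_t$ is the weak limit of finite-model measures characterized by
$$\int\frac x{x-\zeta}\,\nu_t(dx)=\frac{\kappa(\zeta)}{\zeta\,(1-\kappa(\zeta)/t)}.$$
The right side is continuous up to $(0,\infty)$, except at the single possible point $x_0$ where $\kappa(x_0)=t$. By Stieltjes inversion, away from $x_0$ the measure has a density carried by $\{\operatorname{Im}\kappa>0\}$. Its atom at $x_0$ is at most a constant times
$$\limsup_{\epsilon\downarrow0}\frac\epsilon{\operatorname{Im}\kappa(x_0+i\epsilon)}=\limsup_{\epsilon\downarrow0}\big[1-I(\kappa(x_0+i\epsilon))\big]\le1-I(t).$$
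So an atom can occur only at a determined point. This proves the claim.

*Step 3: all scales.* For rational $r\in(0,1)$, put $\tau_r=\lambda_{\lceil rp\rceil}$. Define $\iota_n(x)=(x/\tau_r)_r$, a point of the compact space $[0,\infty]^{\mathbb Q\cap(0,1)}$. Let $\mathcal G$ be the span of the functions $\vartheta\mapsto h_s(\vartheta_r)$, with $s\ge0$ rational. Work on an event of probability one where (4.1) and Lemma A.2 hold, and where (A.3) holds for the vector $u$ and every $g\circ\iota_n$, $g\in\mathcal G$.

From any subsequence, extract a further one along which all ratios $\tau_r/\tau_{r'}$ converge in $[0,\infty]$ and all spectral laws of $\Sigma/\tau_r$ converge. We also require weak convergence of these two measures:

- the measure with masses $(\phi_i^Tu)^2$ at the points $(\iota_n(\ell_i),\ \ell_i/\hat\lambda_i)$;
- the image of $\nu^{(n)}$ under $x\mapsto(\iota_n(x),\ x/q(x))$.

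The set $\mathcal K$ of limit points of sequences $\iota_n(x_n)$ is compact. It is totally ordered coordinatewise, because the ratios $\tau_r/\tau_{r'}$ converge. The sets $\{\vartheta_r\le c\}$ are therefore nested in $\mathcal K$, and they generate its Borel sets. So a finite signed measure on $\mathcal K$ is determined by its coordinate marginals. By Hahn–Banach, $\mathcal G$ is dense in $C(\mathcal K)$. By (A.3), the two limit measures have the same first marginal, which we call $\nu_*$.

Over $\nu_*$-almost every $\vartheta$, the union of their supports contains just one point $(\vartheta,h(\vartheta))$. If some $\vartheta_r\in(0,\infty)$, this follows from Steps 1 and 2 at scale $\tau_r$. Otherwise there is $r_0$ such that $\vartheta_r=0$ for $r<r_0$ and $\vartheta_r=\infty$ for $r>r_0$. Rescaling by $x_n$, where $\iota_n(x_n)\to\vartheta$, then gives
$$H=r_0\delta_\infty+(1-r_0)\delta_0,\qquad z(w)=(1-y_0r_0)w,\qquad I=y_0r_0<1.$$
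Lemma A.2(b) forces $h(\vartheta)=1-y_0r_0$.

Choose $g\in\mathcal G$ with $\int(h-g)^2d\nu_*<\epsilon$, and put $g_n=g\circ\iota_n$. By weak convergence, eventually
$$\sum_i\big(\ell_i/\hat\lambda_i-g_n(\ell_i)\big)^2(\phi_i^Tu)^2<\epsilon,\qquad\int\big(x/q(x)-g_n(x)\big)^2\nu^{(n)}(dx)<\epsilon.$$
Note that $\sqrt{\chi_h}$ is a seminorm in $h$. By Cauchy–Schwarz and (A.4), replacing $(M,\psi,\chi)$ by $(M(g_n),\psi_{g_n},\chi_{g_n})$ changes each side of the two claimed equivalences by $O(\sqrt\epsilon)$. Apply (A.3) and let $\epsilon\to0$. ∎

*Remark.* For finitely many fixed positive eigenvalues with positive limiting weights, the measures in Step 2 have no atoms. Only Lemma A.2(a) is then used. In that setting, part (b) also holds for any eigenvalue estimator that is bounded away from $0$ and $\infty$ and has an almost surely consistent spectral law.

### A.4 Proof of Theorem 4.2

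Write $\kappa=\kappa(x)$. Define
$$\Gamma_1(w)=z(w)-x,\qquad\Gamma_2(w)=\log\frac wx+\int_E\frac{ds}{w-s}=\log\frac{z(w)}x.$$
The imaginary part of $\Gamma_2$ lies in $(-\pi,\pi)$ on $\mathbb C^+$, and equals $-\pi1_E$ on the positive axis. Both functions vanish at $\kappa$. For a real $c\in(\lambda_{k+1},u_k)$, put
$$\Delta_m(t)=\frac1\pi\operatorname{Im}\int_c^\kappa\frac{\Gamma_m(w)}{(w-t)^2}\,dw,\qquad
\Delta_m(\infty)=\frac1\pi\operatorname{Im}\int_c^\kappa\Gamma_m(w)\,dw.$$

*Step 1: exact formulas.* In the Stieltjes inversion integrals for $P_t$ and $\rho_t$, substitute $x'=z(w)$ and integrate by parts. Then deform the path so that it passes through $c$, staying above the real singularities. This gives
$$P_t(x,\infty)=\frac1n\sum_{j\le k}\frac{\lambda_j^2}{(\lambda_j-t)^2}+\Delta_1(t)\qquad(t<c),\tag{A.5}$$
and, for $t>c$,
$$P_t(0,x)=\frac1n\sum_{j>k}\frac{\lambda_j^2}{(\lambda_j-t)^2}-\Delta_1(t),\qquad
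\rho_t(0,x)=\int_{E\cap(0,c)}\frac{t\,ds}{(t-s)^2}-t\Delta_2(t).\tag{A.6}$$
Formula (A.5) also holds at $t=0$, with $P_0=(1-y)\delta_0+yF$. Since $yF(x,\infty)=k/n$, it yields
$$\Delta_1(0)=0.\tag{A.7}$$

If $\kappa$ is real, the same calculation at $t=0$ shows that exactly $k$ eigenvalues exceed $\kappa$. As $z(\kappa)>0$, we may take $c=\kappa$, which gives the equalities. Applied between two consecutive gaps, the calculation gives the cluster of $\lambda_j\ne t$ the $\rho_t$-mass $\int_{u_j}^{\lambda_j}t(t-s)^{-2}ds$. This proves (4.4). From now on $\kappa\in\mathbb C^+$.

*Step 2: single crossing.* Order $(\mathbb R\cup\{\infty\})\setminus\{c\}$ by starting just to the right of $c$, passing through $\infty$ and the negative axis, and ending just to the left of $c$. We show that each $\Delta_m$ is a positive function times a nonincreasing function. The argument resembles the comparison of certainty equivalents in Pratt (1964).

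Apply the automorphism of $\mathbb C^+$ that sends $c$ to $\infty$ and $\kappa$ to $i$. Our order becomes the usual one. The differentials $dw/(w-t)^2$ and $dw$ become positive multiples of $dw/(w-t)^2$ in the new coordinates. Each $\Gamma_m$ is a difference of Pick functions that are analytic near $c$. It therefore takes the form
$$\Gamma(w)=b+\int\frac{1+aw}{w-a}\,\varpi(da),$$
with $b$ real and $\varpi$ a signed measure of compact support. The measure is nonnegative on the images of $(c,\infty)$ and $(0,c)$, and nonpositive between them. The condition $\Gamma(i)=0$ gives $b=0$ and $\varpi(\mathbb R)=0$.

Write $a=\tan\theta$ and $t=\tan\varphi$, with angles in $(-\pi/2,\pi/2)$. Partial fractions give
$$\operatorname{Im}\int_\infty^i\frac{1+aw}{(w-a)(w-t)^2}\,dw=\frac{J(\theta-\varphi)}{1+t^2},\qquad J(\theta)=\frac\theta{\sin^2\theta}-\cot\theta,$$
with $J(0)=0$. Since $J=-(\theta\cot\theta)'$, the cotangent expansion gives
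$$J'(\theta)=\sum_{l\ge1}2l\pi\big[(l\pi-\theta)^{-3}+(l\pi+\theta)^{-3}\big].$$
Thus $J'$ is positive and log-convex on $(-\pi,\pi)$.

Let $V(\theta)=\varpi(-\infty,\tan\theta]$. The sign pattern of $\varpi$ and its zero total mass give a point $\theta_*$ with $V\ge0$ before it and $V\le0$ after it. Integrating by parts, $\Delta_m$ is a positive multiple of
$$-\int V(\theta)\,\frac{J'(\theta-\varphi)}{J'(\theta_*-\varphi)}\,d\theta.$$
By log-convexity, the ratio is nondecreasing in $\varphi$ for $\theta<\theta_*$ and nonincreasing for $\theta>\theta_*$. The displayed expression is therefore nonincreasing, as claimed.

Return to the original coordinates. By (A.7), $\Delta_1\le0$ on $(0,c)$ and $\Delta_1\ge0$ on $(c,\infty)$. This proves both inequalities for $P_t$. For $\rho_t$, it remains to show that $\Delta_2(\infty)\ge0$.

*Step 3: a path of steepest descent.* By continuity, we may decrease $x$ slightly, so that $k<pF(x,\infty)<k+1$. Put $\lambda=\lambda_{k+1}$ and
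$$\Psi(w)=(1-y)\log w+\frac1n\sum_j\log(w-\lambda_j)+\frac xw,\qquad\Psi'(w)=\frac{z(w)-x}{w^2}.$$
The inversion formula for $P_0$ gives $\operatorname{Im}\Psi(\kappa)=\pi yF(x,\infty)$.

With $L$ distinct eigenvalues, the equation $z(w)=x$ has degree $L+1$. It has a real root between each two consecutive poles. So $\kappa$ is the only critical point of $\Psi$ in $\mathbb C^+$, and it is simple. Two disjoint arcs leave $\kappa$ along which $\operatorname{Im}\Psi$ is constant and $\operatorname{Re}\Psi$ decreases. They eventually leave every compact subset of $\mathbb C^+$, since there is no other critical point. They are bounded, since $\operatorname{Re}\Psi\to+\infty$ at infinity.

At a negative point, $\operatorname{Im}\Psi$ has boundary value $\pi$. At $s>0$, its limit values lie between $\pi\#\{\lambda_j>s\}/n$ and $\pi\#\{\lambda_j\ge s\}/n$. Each arc therefore tends to $\lambda$ or to $0$.

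At most one arc tends to $\lambda$, because $\operatorname{Im}\Psi$ is strictly monotone on small semicircles around $\lambda$. On an arc tending to $0$, $\operatorname{Im}(1/w)$ is bounded and $\operatorname{Re}\Psi$ is bounded above. Hence $\operatorname{Re}(1/w)\to-\infty$. Since $d\Psi/d(1/w)=x-z(w)\to x$ at $0$, the function $\operatorname{Im}\Psi$ is strictly monotone on the curve $\operatorname{Re}(1/w)=-K$ for large $K$. So at most one arc tends to $0$.

There is thus one arc of each kind. By (3.1), $\operatorname{Re}\kappa>0$, so the arc to $0$ meets the imaginary axis. On that axis,
$$\frac d{dv}\operatorname{Im}\Psi(iv)=\frac1{v^2}\Big(x-\frac1n\sum_j\frac{\lambda_jv^2}{v^2+\lambda_j^2}\Big)$$
has at most one zero. The level set therefore meets the axis at most twice. The arc to $\lambda$ meets it at most once, and consequently stays in $\{\operatorname{Re}w\ge0\}$.

*Step 4: the sign.* On that arc $\operatorname{Im}(x/w^2)\le0$. Also,
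$$\frac{z(w)}{w^2}=\frac{1-y}w+\frac1n\sum_j\frac1{w-\lambda_j}$$
has negative imaginary part. Hence
$$\frac{\Gamma_2(w)}{\Psi'(w)}=\int_0^1\frac{dr}{r\,z(w)/w^2+(1-r)\,x/w^2}$$
has positive imaginary part. From $\lambda$ to $\kappa$ along the arc, $d\Psi$ is real and positive. Since $\Gamma_2$ is real on $(\lambda,c)$ and has only a logarithmic singularity at $\lambda$,
$$\pi\Delta_2(\infty)=\int_\lambda^\kappa\operatorname{Im}\frac{\Gamma_2}{\Psi'}\,d\Psi\ge0.$$
Step 2 now gives $\Delta_2\ge0$ on $(c,\infty)$, and (A.6) completes the proof. ∎

### A.5 Proof of Theorem 4.3

*The square-root bounds.* The function $(t/\lambda-1)^2$ increases as $\lambda$ moves away from $t$ on either side. Summing the two inequalities for $P_t$ over its level sets gives
$$\int(t/q-1)^2dP_t\le\frac1n\sum_{j:\lambda_j\ne t}\Big(\frac t{\lambda_j}-1\Big)^2\frac{\lambda_j^2}{(\lambda_j-t)^2}\le y.\tag{A.8}$$
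Now $\psi(t)-1=\int(t/q-1)(t/x)\,dP_t$. Both factors are nonincreasing in $x$, and $\int(t/x)\,dP_t=1$. Chebyshev's association inequality and (A.8) give
$$\psi(t)-1\ge\int(t/q-1)\,dP_t\ge-\sqrt y.$$
Since $\int(t/x)^2dP_t=\gamma$, Cauchy–Schwarz gives $\psi(t)-1\le\sqrt{y\gamma}$.

*The logarithmic bound.* Let $E'$ be the initial part of $E\cap(0,t)$ on which $t(t-s)^{-2}ds$ has mass $1$. It exists because the integral diverges at $t$. By Theorem 4.2(b), the law of $q$ under $\rho_t$ is stochastically larger than this law on $E'$. Substitute $v=t/(t-s)$, and let $D\subset(1,\infty)$ be the image of $E'$. Using (4.3),
$$\psi(t)-1\le\int_D\frac{dv}{v-1},\qquad|D|=1,\qquad\int_D\frac{dv}{v(v-1)}\le\log\gamma.$$
The interval $D_0=[y^{-1/2},y^{-1/2}+1]$ meets both constraints with equality.

Put $r=1/(v-1)$ and $l=1/(v(v-1))=r^2/(1+r)$. Then $r$ is an increasing concave function of $l$. Let $\alpha+\beta l$, with $\beta>0$, be its chord between the endpoints of $D_0$. The function $r-\alpha-\beta l$ is nonnegative on $D_0$ and nonpositive elsewhere. Therefore
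$$\int_Dr\le\int_{D_0}r+\beta\Big(\int_Dl-\int_{D_0}l\Big)\le\int_{D_0}r=\log\frac1{1-\sqrt y}.$$

*The first bounds on $\chi$.* If $\Sigma$ is not scalar, $f=t/q$ is monotone and not constant. The inner integral in (4.2) is then negative, so $\chi>\psi^2$. Next, apply (A.4) to $h=x/q-x/t$, for which $\int h^2d\nu_t$ is the left side of (A.8). The triangle inequality gives
$$\sqrt{\chi(t)}\le1+\frac{\sqrt y}{1-\sqrt y}=\frac1{1-\sqrt y}.$$

*The bound of order $\gamma$.* Use replication with the true eigenvalues, and write $n,p$ for the enlarged sizes. Since $M^2\le\|M\|M$, Theorem 4.1 reduces the claim to $\limsup\|M\|\le156\gamma$.

Put $k_j=\max\{0,\,n-2^j(n-p)\}$ for $j\ge0$. Fix $j$ with $k=k_j>0$, and set $k'=k_{j+1}$ and $w=1-k/n=2^j/\gamma$. Let $r$ lie in the span of the $v_i$ with $k'<i\le k$. We work in the eigenbasis of $\Sigma$.

The Schur complement of the first $k'$ coordinates in $W$ is Wishart, with $n-1-k'$ degrees of freedom. Its norm is at most $4(1-k'/n)+o(1)\le8w+o(1)$. Apply the min-max principle to $S^{-1}$ on the coordinates $i,\dots,p$. This gives $\ell_i\le(8w+o(1))\lambda_i$ for $i>k'$, and so
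$$r^TSr\le(8w+o(1))\,r^T\hat\Sigma_sr.$$

Write $W=Z^TZ$, where $Z=(Z_1,Z_2)$ has independent $N(0,1/n)$ entries and $Z_1$ has $k$ columns. The standard Wishart limits give $\|Z_1^+\|\le2/w+o(1)$ and $\|Z_1^+\|_F^2/n\le1/w+o(1)$. For a standard Gaussian matrix $G$ with $m$ columns, $\mathbb E\|AG\|\le\|A\|_F+\sqrt m\|A\|$ (Halko, Martinsson and Tropp, 2011, Proposition 10.1). As $(p-k)/n\le w$, Gaussian concentration yields $\|Z_1^+Z_2\|\le3/\sqrt w+o(1)$.

Split $\Sigma^{1/2}r=(a,b)$ after coordinate $k$. Then
$$a=Z_1^+Z\Sigma^{1/2}r-Z_1^+Z_2b,\qquad\|b\|^2\le\lambda_k\|r\|^2\le r^T\hat\Sigma_sr.$$
It follows that
$$\|\Sigma^{1/2}r\|\le\frac{2\sqrt8+\sqrt{10}+o(1)}{\sqrt w}\,(r^T\hat\Sigma_sr)^{1/2},$$
and $(2\sqrt8+\sqrt{10})^2<78$. Decompose a general vector $r$ into these finitely many blocks, which are $\hat\Sigma_s$-orthogonal. By Cauchy–Schwarz, eventually
$$r^T\Sigma r\le78\gamma\sum_{j\ge0}2^{-j}\;r^T\hat\Sigma_sr=156\gamma\,r^T\hat\Sigma_sr.$$
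This is the required bound on $\|M\|$. ∎

### A.6 Proof of Theorem 4.4

Put $u=\Sigma^{-1/2}\bar{\mathbf x}=m_0+\bar{\mathbf y}$, $e=\Sigma^{-1/2}\mathbf 1$ and $u_\eta=u-\eta e$. By Proposition 2.1,
$$\hat R_s=\min_{\eta\ge0}\big\{\eta+\sigma_0(u_\eta^TMu_\eta)^{1/2}\big\},\qquad
\frac{\hat{\mathbf c}_s^T\Sigma\hat{\mathbf c}_s}{\sigma_0^2}=\frac{u_{\hat\eta}^TM^2u_{\hat\eta}}{u_{\hat\eta}^TMu_{\hat\eta}},$$
where $\hat\eta$ is the minimizer.

Apply Theorem 4.1 to $\bar{\mathbf y}$ and an orthonormal basis of the span of $m_0$ and $e$. By Theorem 4.3, $\psi$ and $\chi$ are bounded away from $0$ and $\infty$. Uniformly on the plane spanned by $u$ and $e$, the forms given by $M$ and $M^2$ are therefore $1+o(1)$ times their deterministic equivalents. This proves $\hat R_s/\bar R\to1$.

For any Euclidean norm $|\cdot|$ on this plane, the derivative of $\eta+\sigma_0|u_\eta|$ is $1-\sigma_0|e|\cos\angle(u_\eta,e)$. The minimizing $u_\eta$ lies on the same side of $e$ as $u$, at the angle
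$$\max\big\{\angle(u,e),\ \arccos\min\big(1,1/(\sigma_0|e|)\big)\big\}.$$
Changing the norm by a factor $1+o(1)$ changes this direction by $o(1)$. The ratio of the two quadratic forms depends only on the direction, and it is uniformly continuous because the forms are comparable. So $\hat\eta$ may be replaced by $\bar\eta$, which proves the risk limit.

The risk bound follows from $\chi\le156\gamma\psi$. Finally, if $\inf_{\eta\ge0}\|m_\eta\|\to\infty$, then $A_\psi(\eta)/\|m_\eta\|^2$ lies in $[1-\sqrt y,\ U(y)+o(1)]$ uniformly in $\eta$. This interval contains $1$, so comparing the minima that define $\bar R$ and $R$ gives the last assertion. ∎
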